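# The Price of Hiding a Context Among $k$ Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bandits with context distributions, the learner sees a distribution over contexts but never the context that generates its reward. The standard approach averages the features and treats the remaining randomness as noise of order one. We ask what hiding the context really costs when the distribution is the empirical distribution of $k$ points, such as an ensemble forecast or a group of anonymous users. For $d$-dimensional linear rewards, noise level $\sigma\le1$ and $T\ge d^2/\sigma^2$, the minimax regret is $\min\{1,k\sigma\}\,d\sqrt T$ up to logarithmic factors. Without noise it is $O(kd^2\log^3T)$, although every algorithm that uses only averaged features suffers $\Omega(d\sqrt T)$. We also show that this gain is out of reach of efficient algorithms. Assuming subexponential hardness of learning parity with noise, polynomial-time learners suffer $\Omega(\sqrt{dT})$ regret on noiseless two-action instances, which matches the guarantee of feature averaging up to a logarithm.

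## 1 Introduction

A contextual bandit learner often has to act on a forecast of the context. Kirschner and Krause (2019) model this by showing the learner a distribution $\mu_t$ from which a hidden context is drawn. For linear rewards they run UCB on the expected features and obtain regret $\tilde O(d\sqrt T)$. In their analysis, hiding the context raises the noise level from $\sigma$ to $\sqrt{4+\sigma^2}$. Accurate reward measurements then appear to be of little use unless the context is revealed afterwards.

Is this price necessary? It is for arbitrary context distributions. Many context distributions, however, are empirical. A weather ensemble has a fixed number of members. In the Movielens experiment of Kirschner and Krause, the context is one of the users in a demographic group. The extra noise is then a uniform choice among $k$ numbers that are determined by the unknown parameter, so the learner may hope to learn the noise and remove it.

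We show that this is possible and determine to what extent. Hiding the context among $k$ candidates multiplies the effective noise level by $k$, until it saturates at one (Theorems 1 and 2). With noiseless rewards, the regret is polylogarithmic in $T$. This needs no gap or diversity assumption, and the rewards may have constant variance.

For polynomial-time learners the answer is different. Under a cryptographic assumption, a noiseless two-action instance with small groups can be as hard as one with unit noise (Theorem 3). Earlier work is discussed in Section 5.

## 2 Stochastic Bandits with Empirical Context Distributions

Let $\mathcal X$ be a finite action set of any size and $\mathcal C$ a context set. The features $\phi_{x,c}\in\mathbb R^d$ are known, the parameter $\theta^*\in\mathbb R^d$ is unknown, and all have Euclidean norm at most one. The horizon is $T\ge2$.

In round $t$, the environment reveals a distribution $\mu_t$ on $\mathcal C$, which may depend on $\theta^*$ and on the past. The learner picks $x_t\in\mathcal X$ and observes
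$$y_t=\phi_{x_t,c_t}^\top\theta^*+\epsilon_t,$$
where $c_t\sim\mu_t$ stays hidden. Given the past, $\mu_t$, $x_t$ and $c_t$, the noise $\epsilon_t$ is $\sigma$-subgaussian. The learner knows $\sigma\in[0,1]$ but not the law of the noise.

Write $\psi_{x,t}=\mathbb E_{c\sim\mu_t}[\phi_{x,c}]$ for the expected features and $\psi_t=\psi_{x_t,t}$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\psi_{x,t}^\top\theta^*-\psi_t^\top\theta^*\Big).$$
It has the same expectation as the regret of Kirschner and Krause, which is evaluated at the realized contexts.

For integers $k\le q$, call a distribution **$(k,q)$-discrete** if it has at most $k$ atoms and all its masses are multiples of $1/q'$ for some integer $q'\le q$. The empirical distribution of at most $k$ points, with repetitions allowed, is $(k,k)$-discrete. A forecast of "30% chance of rain" is $(2,10)$-discrete.

Let $R_T^*(d,k,q,\sigma)$ be the minimax expected regret, for the worst action set and features, when every $\mu_t$ is $(k,q)$-discrete. Throughout, $c_0$ and $C_0$ denote positive absolute constants.

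## 3 Background

The reduction of Kirschner and Krause writes $y_t=\psi_t^\top\theta^*+\text{noise}$ and passes the expected features to a linear bandit algorithm. Their Theorem 1 gives expected regret $\tilde O(d\sqrt T)$ for all context distributions. With two actions and bounded rewards, using SquareCB as the base algorithm gives $O(\sqrt{dT\log T})$ in polynomial time (Foster and Rakhlin, 2020).

Our lower bounds use a standard form of the method of Le Cam and Assouad. Let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and recall that $H^2(p,p')\le\int(p-p')^2/p'$.

**Lemma 1.** *Consider environments indexed by a uniformly random $\omega\in\{\pm1\}^n$. Suppose that flipping one coordinate changes the law of the learner's observations in a round, given any past, by at most $1/(4T)$ in $H^2$. Then every guess of $\omega_i$ based on at most $T$ rounds is wrong with probability at least $1/4$.*

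*Proof.* By induction on the rounds, the two transcript laws have affinity $1-H^2/2\ge(1-\frac1{8T})^T\ge\frac78$. Their total variation distance is therefore at most $H\le\frac12$. ∎

## 4 UCB with Pairwise Tests

For a parameter $\theta$, let $a_t^\theta$ be the law of $\phi_{x_t,c}^\top\theta$ under $c\sim\mu_t$. Least squares compares two parameters only through the means of these laws. We use a separate statistic for each pair of parameters.

The means of two discrete laws can differ for two reasons. Atoms may have moved a short distance, which can be measured relative to their cluster with little noise. Or mass may have moved between clusters, and then at least $1/q$ of it has moved.

**Lemma 2.** *Let $r>0$. Let $a,b$ be laws on $[-1,1]$ with at most $k$ atoms each and all masses in $\frac1{q'}\mathbb Z$, where $q'\le q$. There is a function $g:\mathbb R\to[0,1]$ that is affine on $[u-r,u+r]$ for every atom $u$ of $a$ or $b$, such that $\tau=\int g\,d(a-b)$ satisfies*
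$$|\operatorname{mean}(a)-\operatorname{mean}(b)|\le\max\{8kr|\tau|,\;4q\tau^2\}.$$

*Proof.* Let $I_1,I_2,\dots$ be the connected components of the union of the intervals $[u-r,u+r]$. Each has length at most $4kr$, and its left endpoint $\ell_i$ satisfies $|\ell_i+r|\le1$. Define two candidates:

- $g_1(y)=(y-\ell_i)/(4kr)$ on $I_i$, and $g_1=0$ elsewhere;
- $g_2$ is the indicator of the union of those $I_i$ with $a(I_i)>b(I_i)$.

Let $\tau_1,\tau_2$ be the corresponding values of $\tau$. Then
$$\operatorname{mean}(a)-\operatorname{mean}(b)=4kr\,\tau_1+\sum_i(\ell_i+r)\big(a(I_i)-b(I_i)\big).$$
The sum is at most $2\tau_2$ in absolute value. Since $\tau_2$ is either zero or at least $1/q$, we have $2\tau_2\le2q\tau_2^2$. Take $g_1$ if $4kr|\tau_1|\ge2q\tau_2^2$, and $g_2$ otherwise. ∎

Fix $\delta\in(0,1)$ and a $T^{-2}$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3T^2)^d$. Set
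$$L=\log(4T/\delta),\qquad r=2\sigma\sqrt L+1/T,\qquad\beta=\log(|\mathcal N|/\delta)+2.$$
For each round $s$ and each unordered pair $\{\theta,\theta'\}\subset\mathcal N$, let $g_s$ be the function that Lemma 2 provides for $a_s^\theta$ and $a_s^{\theta'}$. Define the antisymmetric score
$$S_t(\theta,\theta')=\sum_{s<t}\Big[\big(g_s(y_s)-\textstyle\int g_s\,da_s^{\theta}\big)^2-\big(g_s(y_s)-\int g_s\,da_s^{\theta'}\big)^2\Big].$$

> **Algorithm 1: UCB with pairwise tests**
>
> For $t=1,\dots,T$:
> 1. Observe $\mu_t$ and compute the expected features $\psi_{x,t}$.
> 2. Set $\Theta_t=\{\theta\in\mathcal N: S_t(\theta,\theta')\le\beta\text{ for all }\theta'\in\mathcal N\}$.
> 3. Choose $(x_t,\theta_t)$ to maximize $\psi_{x,t}^\top\theta$ over $\mathcal X\times\Theta_t$. If $\Theta_t$ is empty, choose any action.
> 4. Observe $y_t$ and update the scores.

**Theorem 1.** *If every $\mu_t$ is $(k,q)$-discrete, then with probability at least $1-\delta$, Algorithm 1 satisfies*
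$$R_T\le C_0\big(k\sigma\,d\sqrt T\,L^{3/2}+q\,d^2L^3\big).$$

The number of atoms multiplies the noise level, while the denominator enters only through an additive term. For $\sigma=0$, the regret is polylogarithmic in $T$. The running time is exponential in $d$, and we return to this in Section 4.3.

### 4.1 Regret analysis: Proof of Theorem 1

Fix $\bar\theta\in\mathcal N$ with $\|\bar\theta-\theta^*\|\le T^{-2}$. We first show that the parameters in $\Theta_t$ have small past error in a Huber-type loss.

**Lemma 3.** *With probability at least $1-\delta$, the following holds for all $t\le T$. We have $\bar\theta\in\Theta_t$, and every $\theta\in\Theta_t$ satisfies, with $v=\theta-\bar\theta$,*
$$\sum_{s<t}\min\Big\{\frac{(\psi_s^\top v)^2}{(8kr)^2},\frac{|\psi_s^\top v|}{4q}\Big\}\le4\beta.$$

*Proof.* Fix $\theta\in\mathcal N$ and let $g_s$ be the function for the pair $\{\theta,\bar\theta\}$. Put
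$$\tau_s=\int g_s\,d(a_s^{\bar\theta}-a_s^\theta),\qquad\xi_s=g_s(y_s)-\int g_s\,da_s^{\bar\theta}.$$
Then $S_t(\theta,\bar\theta)=\sum_{s<t}(\tau_s^2+2\tau_s\xi_s)$. Let $b_s$ be the mean of $\xi_s$ given the past, $\mu_s$ and $x_s$.

We claim that $|b_s|\le1/T$. Condition also on $c_s$, and write $y_s=u+w$ with $u=\phi_{x_s,c_s}^\top\bar\theta$. Then
$$|\mathbb Ew|\le T^{-2},\qquad(\mathbb Ew^2)^{1/2}\le\sigma+T^{-2}\le\frac r2,\qquad\mathbb P(|w|>r)\le2e^{-2L}\le\frac1{8T^2}.$$
On $[u-r,u+r]$, the function $g_s$ is affine with a slope $\gamma$ satisfying $|\gamma|\le1/(2r)$. The remainder $g_s(u+w)-g_s(u)-\gamma w$ vanishes when $|w|\le r$. Otherwise it is at most $3|w|/(2r)$ in absolute value. By Cauchy–Schwarz,
$$|\mathbb Eg_s(u+w)-g_s(u)|\le\frac{T^{-2}}{2r}+\frac3{2r}\cdot\frac r2\cdot\frac1{\sqrt8\,T}\le\frac1T.$$
Averaging over $c_s$ proves the claim.

Since $\xi_s$ ranges over an interval of length one, Hoeffding's lemma shows that
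$$\exp\Big(\sum_{s<t}\big[-2\tau_s(\xi_s-b_s)-\tau_s^2/2\big]\Big)$$
is a supermartingale. Apply Ville's inequality and a union bound over $\theta$, and use $\sum_s2|\tau_sb_s|\le2$. With probability at least $1-\delta$,
$$S_t(\theta,\bar\theta)\ge\tfrac12\sum_{s<t}\tau_s^2-\beta\qquad\text{for all }t\le T,\ \theta\in\mathcal N.$$
Antisymmetry gives $\bar\theta\in\Theta_t$. For $\theta\in\Theta_t$ we get $\sum_{s<t}\tau_s^2\le4\beta$. The means of $a_s^\theta$ and $a_s^{\bar\theta}$ differ by $\psi_s^\top v$, so Lemma 2 completes the proof. ∎

Next we convert past error in this loss into a bound on the cumulative error. We adapt the bucketing argument of Russo and Van Roy (2013).

**Lemma 4.** *Let $\|\psi_t\|\le1$ and $\|v_t\|\le2$. Suppose that for all $t\le T$,*
$$\sum_{s<t}\min\{(\psi_s^\top v_t)^2/\nu^2,\ |\psi_s^\top v_t|/Q\}\le B.$$
*Then, with $D=3d\log(1+4T^3)$,*
$$\sum_{t\le T}|\psi_t^\top v_t|\le2\nu\sqrt{DBT}+DBQ\log(2T)+2D+1.$$

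*Proof.* Fix $\varepsilon\in[1/T,2]$. For $u\ge0$,
$$\min\{u^2/\varepsilon^2,1\}\le(\nu^2/\varepsilon^2+Q/\varepsilon)\min\{u^2/\nu^2,u/Q\}.$$
Hence for every $t$,
$$\sum_{s<t}\min\{(\psi_s^\top v_t)^2/\varepsilon^2,1\}\le M:=B(\nu^2/\varepsilon^2+Q/\varepsilon).\tag{1}$$

Distribute the rounds with $|\psi_t^\top v_t|>\varepsilon$, in order, among $\lfloor M\rfloor+1$ buckets. Put round $t$ in a bucket $\mathcal B$ whose current members contribute less than one to (1). Then $\sum_{s\in\mathcal B}(\psi_s^\top v_t)^2<\varepsilon^2$.

With $V=\frac{\varepsilon^2}4I+\sum_{s\in\mathcal B}\psi_s\psi_s^\top$, we get $\|v_t\|_V^2<2\varepsilon^2$, and so $\|\psi_t\|_{V^{-1}}^2>1/2$. Each insertion thus multiplies $\det V$ by at least $3/2$. The total growth of $\det V$ is at most $(1+4T^3)^d$, so each bucket receives at most $D$ rounds.

It follows that at most $D(M+1)$ rounds have $|\psi_t^\top v_t|>\varepsilon$. Integrating over $\varepsilon$ gives, for any $\varepsilon_0\ge1/T$,
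$$\sum_t|\psi_t^\top v_t|\le T\varepsilon_0+DB\nu^2/\varepsilon_0+DBQ\log(2T)+2D.$$
Take $\varepsilon_0=1/T+\nu\sqrt{DB/T}$. ∎

*Proof of Theorem 1.* On the event of Lemma 3, optimism gives $R_T\le\sum_t\psi_t^\top(\theta_t-\bar\theta)+2/T$. Apply Lemma 4 with $v_t=\theta_t-\bar\theta$, $\nu=8kr$, $Q=4q$ and $B=4\beta$. Both $B$ and $D$ are $O(dL)$. The summand $1/T$ in $r$ contributes $O(kdL)$, which is absorbed because $k\le q$. ∎

### 4.2 Lower bounds

Both terms of Theorem 1 are needed, and the bound cannot be reached from the expected features alone.

**Theorem 2.** *Let $d\ge2$.*

*(a) If $\sigma>0$ and $T\ge d^2/\sigma^2$, then $R_T^*(d,k,k,\sigma)\ge c_0\min\{1,k\sigma\}\,d\sqrt T$.*

*(b) For $q\ge2$, we have $R_T^*(d,2,q,0)\ge c_0\min\{q,\sqrt T\}$.*

*(c) If $T\ge d^2$, every learner that uses $\mu_t$ only through the expected features has worst-case expected regret at least $c_0d\sqrt T$, already for $k=q=2$ and $\sigma=0$.*

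The proof is in Appendix A.1. For (a), we space the rewards about $\sigma$ apart, so that the noise blurs them into a flat density of width about $k\sigma$. A shift of this density is visible only at its two ends, and we cover the ends with heavy atoms.

**Corollary 1.** *For empirical distributions of at most $k$ points, $\sigma>0$, $d\ge2$ and $T\ge d^2/\sigma^2$,*
$$R_T^*(d,k,k,\sigma)=\tilde\Theta\big(\min\{1,k\sigma\}\,d\sqrt T\big).$$
*For fixed $d\ge2$, and all $T$, $2\le k\le q$ and $\sigma\in[0,1]$,*
$$R_T^*(d,k,q,\sigma)=\tilde\Theta\big(\min\{\sqrt T,\ k\sigma\sqrt T+q\}\big).$$

*Proof.* For the upper bounds, take the better of Theorem 1 with $\delta=1/T$ and the $\tilde O(d\sqrt T)$ bound of Section 3. If $T\ge d^2/\sigma^2$, then $kd^2\le k\sigma d\sqrt T$, and parts (a) and (b) give the lower bounds. Otherwise $k\sigma\sqrt T\le dq$, and part (b) suffices for the second claim. ∎

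### 4.3 When the learner runs in polynomial time

Now suppose that each $\mu_t$ is given as a list of contexts with rational features. Call a learner *efficient* if its running time is polynomial in $d$, $T$ and the length of its input.

A sample of *learning parity with noise* (LPN) with secret $\mathbf s\in\{0,1\}^M$ is a pair $(a,\langle a,\mathbf s\rangle\oplus e)$. Here $a\in\{0,1\}^M$ is uniform, $e\sim\text{Bernoulli}(1/4)$, and the inner product is taken modulo 2.

**Assumption 1.** *For every constant $C$, circuits of size $2^{C\sqrt M}$ have advantage $o(1)$ in distinguishing independent LPN samples with a common uniform secret from uniformly random pairs.*

Hardness of this strength is assumed, for example, by Yu and Zhang (2016). The algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(M/\log M)}$.

**Theorem 3.** *Suppose Assumption 1 holds. Fix an efficient learner, $\alpha\in(0,1]$ and an integer $p\ge3$. For all large $d$ and $T=d^p$, there is an instance with two actions and $\sigma=0$ on which*
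$$\mathbb E R_T\ge c_0\sqrt{dT}.$$
*In this instance, the $\mu_t$ are i.i.d. and each is an empirical distribution of at most $d^\alpha$ points.*

On the same instances, Algorithm 1 has regret $\tilde O(d^{2+\alpha})$ for every $p$. The lower bound matches the guarantee of feature averaging with SquareCB up to a factor $\sqrt{\log T}$.

The proof is in Appendix A.2. The sign of the mean reward is carried by a tiny shift of one rare reward value. The environment hides this shift by rearranging other rewards at every dyadic scale without changing their mean. Each rearrangement is controlled by an encrypted bit. A learner that cannot decrypt sees only the average over these bits, and in that average almost all of the shift cancels.

## 5 Related Work

The closest work is that of Kirschner and Krause (2019), who introduced the model and the reduction to expected features. Hanna, Yang and Fragouli (2022) hide the context from the learner but not from the acting agent. Guo, Xu and Murphy (2023) replace the distribution by a noisy prediction. For linear contextual bandits with unit noise and adaptive action sets, Jin (2026) determines the dependence on the number of actions up to logarithms.

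Variance-adaptive algorithms achieve $\tilde O(d\sqrt\Lambda+d)$, where $\Lambda$ is the total reward variance (Zhao et al., 2023). Wang et al. (2024) and Jia et al. (2024) give second-order bounds for learners that model the whole reward distribution. In our setting $\Lambda$ includes the variance of the hidden context. It can be of order $T$ even for $k=2$ and $\sigma=0$, so these bounds remain of order $\sqrt T$.

The underlying estimation problem is a form of multiple instance regression (Ray and Page, 2001). It is also related to regression with an unknown permutation (Pananjady et al., 2016; Hsu et al., 2017). These works study offline fitting or recovery and prove NP-hardness of fitting. Such results do not by themselves rule out low regret, since a bandit learner need not fit the parameter. Computational barriers in reinforcement learning were shown by Kane et al. (2022) and Golowich et al. (2024).

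Several of our tools are classical. Estimation by pairwise tests goes back to Le Cam and to Birgé (1983), and $g_2$ in Lemma 2 is the indicator of a Scheffé set (Devroye and Lugosi, 2001). Masking bits by a random string of known parity is a basic randomized encoding (cf. Ishai and Kushilevitz, 2000). Writing a long parity as a short parity of table entries is in the spirit of reductions from dense to sparse LPN (Bangachev et al., 2025). Moment matching is a standard source of hardness (Diakonikolas et al., 2017). To our knowledge, the rates in Corollary 1 and the separation in Theorem 3 are new.

## 6 Conclusion

Hiding the context among $k$ equally likely candidates costs a factor $\min\{k,1/\sigma\}$ in long-horizon regret, up to logarithms. Without noise, the regret stays polylogarithmic in $T$. Averaging the features therefore discards a great deal of information, yet under Assumption 1 it is nearly optimal among efficient methods for two actions.

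Two questions remain open. We have not determined how the additive term depends on $d$. Also, Theorem 3 needs $k$ to grow with $d$, so efficient algorithms may exist for fixed $k$.

## A Proof Details

### A.1 Proof of Theorem 2

**Part (a).** Set
$$n=d-1,\quad\lambda=\sigma/4,\quad m=\max\{1,\min\{\lfloor k/3\rfloor,\lfloor1/\sigma\rfloor\}\},\quad h=\frac{m\lambda}{8\sqrt T}.$$
The actions are $x\in\{\pm1\}^n$. For $\omega\in\{\pm1\}^n$, let $u(x)=h\,x^\top\omega$. Since $nm\le d/\sigma\le\sqrt T$, we have $|u(x)|\le nh\le\lambda/8$.

Every noiseless reward below has the form $\iota\,u(x)+b$ with $\iota\in\{0,1\}$ and $|b|\le1/2$. It is realized within the norm bounds by
$$\phi=\big(\iota x/\sqrt{2n},\ \sqrt2\,b\big),\qquad\theta^*=\big(\sqrt{2n}\,h\omega,\ 1/\sqrt2\big).$$
We construct reward laws $P_u$ such that
$$H^2(P_u,P_{u'})\le\frac{4(u-u')^2}{(m\lambda)^2}\qquad\text{for }|u|,|u'|\le\lambda/4.\tag{2}$$
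Let $K(z)=\max\{1-|z|,0\}$.

*Case $k\le2$.* Here $m=1$. Use a single context with reward $u(x)$, and noise with density $f(y)=\frac3{2\lambda}K(y/\lambda)^2$. Then
$$H^2(P_u,P_{u'})\le(u-u')^2\,\|(\sqrt f)'\|_2^2=3(u-u')^2/\lambda^2.$$

*Case $k\ge3$.* Use noise with density $K(y/\lambda)/\lambda$, and $3m$ equally likely contexts:

- $m$ contexts have reward $\lambda/2$;
- $m$ contexts have reward $(m+\frac12)\lambda$;
- the rest have rewards $j\lambda+u(x)$ for $j=1,\dots,m$.

The density of $y/\lambda$ is
$$\tfrac13K(z-\tfrac12)+\tfrac13K(z-m-\tfrac12)+\tfrac1{3m}G(z-u/\lambda),\qquad G(z)=\sum_{j=1}^mK(z-j).$$
The function $G$ is 1-Lipschitz, vanishes outside $[0,m+1]$, and equals one on $[1,m]$. So the densities for $u$ and $u'$ differ only on $[-\frac14,\frac54]\cup[m-\frac14,m+\frac54]$. This set has measure at most 3. On it, both densities are at least $1/12$ and they differ by at most $|u-u'|/(3m\lambda)$. This gives (2).

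In both cases the noise is symmetric and bounded by $\sigma$, hence $\sigma$-subgaussian. Flipping $\omega_i$ changes $u(x)$ by $2h$, so the right side of (2) equals $1/(4T)$. By Lemma 1, $x_{t,i}\ne\omega_i$ with probability at least $1/4$. Each such error costs at least $2h/3$. The expected regret is therefore at least $nTh/6\ge c_0\min\{1,k\sigma\}d\sqrt T$.

**Part (b).** Let $q'$ be the largest odd integer that is at most $\min\{q,\sqrt T\}$, and let $\theta^*=\omega e_1$ with $\omega=\pm1$. One action has feature zero. The other has feature $\pm e_1$ with probabilities $(1\pm1/q')/2$, which are multiples of $1/q'$.

A wrong action costs $1/q'$, and the two reward laws satisfy $H^2\le2/q'^2$. If $q'\ge3$, Lemma 1 applied to the first $\lfloor q'^2/8\rfloor$ rounds gives regret at least $q'/64$. If $q'=1$, the first round alone costs $1/2$.

**Part (c).** Start from the instance of part (a) with $k=1$ and $\sigma=1$. In each round, let the environment draw $\zeta_t$ from the density $f$. It presents the uniform distribution on two contexts with rewards $u(x)\pm\zeta_t$, and adds no noise. The expected features do not depend on $\zeta_t$, and $f$ is symmetric. The restricted learner therefore sees exactly the process of part (a). ∎

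### A.2 Proof of Theorem 3

We identify the law of a nonnegative integer variable $W$ with its generating function $\mathbb Ez^W$. The first lemma writes a unit shift as a sum of $m$-th differences at dyadic scales, plus a coarse remainder. For $m\ge2$ and $l\ge0$, let
$$F_l(w)=\sum_{j=1}^{m-1}\binom{2^{-l}}j(w-1)^j,$$
and note that $\big|\binom{2^{-l}}j\big|\le2^{-l}$ for $j\ge1$.

**Lemma 5.** *There are polynomials $A_l(w)=\sum_{i=0}^{m-2}A_{l,i}w^i$ with $|A_{l,i}|\le5^m$ such that, for every $J\ge1$,*
$$z-1=\sum_{l=0}^{J-1}A_l(z^{2^l})\,(z^{2^l}-1)^m+F_J(z^{2^J}).$$

*Proof.* Near $w=1$, both $F_l(w)$ and $F_{l+1}(w^2)$ equal $w^{2^{-l}}-1+O((w-1)^m)$. Hence
$$A_l(w)=\frac{F_l(w)-F_{l+1}(w^2)}{(w-1)^m}$$
is a polynomial of degree at most $m-2$. The identity telescopes from $F_0(z)=z-1$. On $|w|=2$ we have $|A_l(w)|\le\sum_{j=1}^{m-1}(3^j+5^j)\le5^m$, and Cauchy's estimate bounds the coefficients. ∎

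**Parameters.** Set
$$n=\lfloor d/2\rfloor,\qquad m=2\lfloor\tfrac\alpha{20}\log_2d\rfloor,\qquad N=4^m,\qquad\rho=32^{-m}.$$
Let $J$ be the least integer with $2^JN/\rho\ge\sqrt{72T/n}$, and put $\Delta=1/(16N2^J)$. Since $2^m\le d^{1/10}$ and $T=d^p\ge d^3$, we have $1\le J=O(m)$ and
$$\tfrac1{300}\sqrt{n/T}\le\rho\Delta\le\tfrac1{100}\sqrt{n/T},\qquad\Delta\sqrt n\le\tfrac1{100}.$$
Constants in $O(m)$ may depend on $\alpha$, $p$ and the learner.

Draw $\omega\in\{\pm1\}^n$ and a secret $\mathbf s\in\{0,1\}^{m^2}$ uniformly. Split $\mathbf s$ into $m$ blocks $\mathbf s^{(j)}$ of length $m$. Define the table $\kappa_{j,a}=\langle a,\mathbf s^{(j)}\rangle\in\{0,1\}$ for $j\le m$ and $a\in\{0,1\}^m$. Let
$$\theta^*=\big(\tfrac12,\ (\Delta(1+\omega_i))_{i\le n},\ (2^{-m}\kappa_{j,a})_{j,a}\big),$$
padded with zeros. For large $d$, it fits in $\mathbb R^d$ and has norm at most one.

**Public data of a round.** The environment draws a uniform index $I\le n$. A *gadget* is a pair $g=(l,i)$ with $0\le l<J$ and $0\le i\le m-2$. Put
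$$\gamma_g=-4^{m+1}\rho\,\omega_IA_{l,i},$$
so that $|\gamma_g|\le1/4$ for large $d$. Independently for each gadget, the environment draws an LPN sample $(a_g,u_g)$ and a sign $B_g'$ with mean $2\gamma_g$. It defines a bit $\pi_g$ by $(-1)^{\pi_g}=(-1)^{u_g}B_g'$.

The public data are $I$ and all the pairs $(a_g,\pi_g)$. They are i.i.d. across rounds given $(\omega,\mathbf s)$, and they will determine $\mu_t$.

**Hidden context.** The context consists of the random choices in the following experiment. First generate $W$:

- With probability $\rho$, set $W=(1+\omega_I)/2$.
- For each gadget $g=(l,i)$, with probability $2^{-m}$, draw a mask $b\in\{0,1\}^m$ from the law $2^{-m}\big(1+\frac18(-1)^{\pi_g+b_1+\dots+b_m}\big)$ and set
$$W=2^l\Big(i+\sum_{j=1}^m\big(\kappa_{j,a_g^{(j)}}\oplus b_j\big)\Big),$$
where $a_g^{(j)}$ is the $j$-th block of $a_g$.
- With the remaining probability, which is positive for large $d$, set $W=0$.

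Next draw $U_1,U_2$ uniformly from $\{0,\dots,N-1\}$ and $U_0$ uniformly from $\{0,\dots,4N-1\}$. By a fair coin, set
$$Y=W+2^J(U_1+U_2)\qquad\text{or}\qquad Y=2^JU_0.$$
All probabilities are multiples of $2^{-9m-1}$. So $\mu_t$ is an empirical distribution of $2^{9m+1}\le d^\alpha$ points.

Each mask bit is uniform, so $\mathbb EY=\bar Y+\omega_I\rho/4$ for a constant $\bar Y$ that depends only on $m$ and $J$. Action 0 has reward zero, and action 1 has reward $\Delta(Y-\bar Y)$. A wrong action therefore costs
$$\rho\Delta/4\ge\tfrac1{1200}\sqrt{n/T}.\tag{3}$$

Since $\kappa\oplus b=b+(1-2b)\kappa$, the reward in each context is linear in $\theta^*$. Its feature vector is rational and can be computed from the public data. Its norm is at most one, for the following reasons:

- The first coordinate is at most $1/2$ in absolute value, because $0\le\Delta Y\le1/4$ for all values of $\omega$ and $\kappa$.
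- The coordinate for $\omega_I$ is $0$ or $1/2$.
- At most $m$ table coordinates are nonzero, each of size at most $\Delta2^{J+m}\le2^{-m}$.

Put $B_g=(-1)^{\langle a_g,\mathbf s\rangle\oplus\pi_g}$ and $w=z^{2^l}$. As $m$ is even, the law of $W$ within gadget $g$ is
$$2^{-m}w^i\Big[(w+1)^m+\frac{B_g}8(w-1)^m\Big].\tag{4}$$

**Simulation without the secret.** A simulator receives pairs $(a_g,u_g)$ that are either LPN samples or uniform. It draws $\omega$, $I$ and $B_g'$ itself, forms the public data, and runs the learner. It generates rewards as above, except that in (4) it replaces $B_g/8$ by
$$\zeta_g=\frac{\gamma_g+2B_g'}{8(1+2\gamma_gB_g')}.$$
Since $|\zeta_g|<1$, this is still a probability law. Given $\omega$ and $I$, direct computation yields
$$\mathbb E\zeta_g=\gamma_g/8,\qquad\mathbb E[\zeta_gB_g']=1/4.$$

*LPN samples.* Here $B_g=B_g'(-1)^{e_g}$, where the LPN error $e_g$ is independent and $\mathbb E(-1)^{e_g}=1/2$. Thus $\mathbb EB_g=\gamma_g$ and $\mathbb E[\zeta_gB_g]=1/8$. Together with $\mathbb E\zeta_g=\gamma_g/8$, these identities give
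$$\mathbb E[\zeta_g\mid B_g]=B_g/8.$$
Given $(\omega,\mathbf s,I)$, the learner's information at the time of its action depends on $B_g'$ only through $B_g$. The reward law is affine in the $\zeta_g$. The simulated interaction therefore has exactly the law of the real one.

*Uniform pairs.* Now the public data are independent of $\omega$ and of the past. Given $(\omega,I)$, they are also independent of the $B_g'$. So the learner faces (4) with $\gamma_g/8$ in place of $B_g/8$. By Lemma 5, the part of the law of $W$ that depends on $\omega$ is
$$\frac{\omega_I\rho}2\Big[(z-1)-\sum_{l<J}A_l(z^{2^l})(z^{2^l}-1)^m\Big]=\frac{\omega_I\rho}2F_J(z^{2^J}).$$
Now write $w=z^{2^J}$ and $U(w)=\frac{w^N-1}{N(w-1)}$. The laws of $Y$ for $\omega_I=\pm1$ differ by $\frac\rho2F_J(w)U(w)^2$.

Let $\|\cdot\|_2$ be the Euclidean norm of the coefficients. Then $\|(w-1)U^2\|_2\le2N^{-3/2}$, and $\|(w-1)^jU^2\|_2\le2^jN^{-2}$ for $j\ge2$. Hence
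$$\|F_JU^2\|_2\le2^{-J}(2N^{-3/2}+2^mN^{-2})=3\cdot2^{-J}N^{-3/2}.$$
The difference is supported on $2^J\cdot\{0,\dots,4N-1\}$, where both laws put mass at least $1/(8N)$ on every point. Therefore
$$H^2\le8N\cdot\frac{\rho^2}4\cdot\frac9{4^JN^3}=\frac{18\rho^2}{(2^JN)^2}\le\frac n{4T}.$$
Flipping $\omega_i$ affects a round only when $I=i$, which has probability $1/n$. Lemma 1 thus applies. Given $I=i$, the learner's action is a guess of $\omega_i$, so in every round it is wrong with probability at least $1/4$.

**The distinguisher.** Suppose that, for infinitely many $d$, the learner's expected regret is at most $\sqrt{nT}/9600$ for every $(\omega,\mathbf s)$. By (3), with LPN samples it is wrong in a uniformly random round with probability at most $1/8$.

The simulator knows $\omega$, so it can output whether this error occurs. After rounding its sampling probabilities to polynomially many bits, it distinguishes the two cases with advantage at least $1/9$. Its circuit size is $\operatorname{poly}(d,T)=2^{O(m)}$, while the secret has length $M=m^2$. This contradicts Assumption 1. ∎
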